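# Heredity in hyperbolic wavelet bases: $L_p$ maxisets and the exact range of the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the maxisets of the hyperbolic hard tree and hard thresholding estimators under the $L_p$ loss, $1<p<\infty$, in Gaussian white noise of any fixed dimension $d$. The wavelets are Haar or compactly supported and $C^1$. The threshold is $\lambda_\varepsilon=m\varepsilon(\log\varepsilon^{-1})^c$, with $c\ge1/2$ and $m\ge\sqrt{2p+4}$, and the rate is $\lambda_\varepsilon^{\beta p}$, with $0<\beta<1$. The maxiset of the tree rule was known to contain that of hard thresholding under a Besov loss when $p\ge2$ and $d\le pc$. We prove that, for both losses, this embedding holds if and only if $p>2$, or $p=2$ and $d\le2c$. For $p>2$ the two maxisets coincide under the Besov loss. Under the $L_p$ loss, with $p>2$ and $d\ge2$, the tree rule is strictly better, and we find the exact order of its gain.

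*Keywords:* Anisotropy; Heredity; Hyperbolic wavelets; $L_p$ risk; Maxiset; Tree thresholding

## 1. Introduction

Hyperbolic wavelets are products of univariate wavelets in which each variable has its own scale. Their approximation properties were studied in [8]. In statistics, Neumann and von Sachs [14] and Neumann [13] showed that thresholding in these bases adapts to unknown anisotropy, and Akakpo [1] used them for model selection.

Estimators with the same minimax behavior can often be separated by their maxisets, the sets of all functions that they recover at a given rate [7,10,11]. Autin [2] introduced the hard tree rule, which keeps every large empirical coefficient together with its ancestors. For $d=1$ and quadratic loss, its maxiset contains that of hard thresholding, and it is the best member of a family of vertical block rules [5].

The work closest to this one is that of Autin, Claeskens and Freyermuth [3], who extended the rule to hyperbolic bases. For $p\ge2$ and a sequential Besov loss, their Theorem 5.2 expresses its maxiset as the intersection of an approximation space, a tree Besov body and a dual body. The dual body limits the number of retained ancestors and is the form taken there by the curse of dimensionality. They show that it is redundant if $d\le pc$, so that the tree rule is then at least as good as hard thresholding. For $d>pc$ they need a structural assumption on the signal. Their later paper [4] treats horizontal blocks, and we know of no subsequent improvement for the hyperbolic tree rule. The $L_p$ loss is not covered by [3]. Nor is it covered by the general theory of [10], which requires a concentration property that hyperbolic bases lack when $d\ge2$ and $p\ne2$ (see [12,16]).

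In this paper we compute both maxisets for the $L_p$ loss and the Besov loss, for all $1<p<\infty$. For the thresholds and rates in (5) below, we decide both embeddings between them.

- If $p>2$, the dual body is redundant in every dimension, with no structural assumption.
- If $p=2$ and $d>2c$, or if $p<2$, the two maxisets are not comparable. Moreover, no estimator attains the rate on the whole space obtained by dropping the dual body.
- If $p>2$, heredity brings no gain under the Besov loss. Under the $L_p$ loss it brings a gain exactly when $d\ge2$.

The main tool is a sharp geometric inequality. For $p>2$ and $d\ge2$, adding all ancestors to a family of dyadic rectangles of depth $J$ multiplies the $L_p$ norm of its square function by at most a constant times $(\log J)^{d/2}$. This is so although one rectangle may have of the order of $J^d$ ancestors.

Section 2 presents the basis and this inequality. Sections 3 and 4 describe the model and the estimators. Section 5 contains the maxiset theorems, and Section 6 quantifies the gains and losses due to heredity. Section 7 concludes, and Appendix A contains the proofs.

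## 2. Hyperbolic wavelet bases and heredity

### 2.1. The basis and two sequence norms

Let $(\psi_{j,k})$ be the periodized orthonormal wavelets generated by the Haar wavelet or by a compactly supported $C^1$ wavelet. A *node* $I=(\underline i,\underline j,\underline k)$ consists of an orientation $\underline i\in\{0,1\}^d\setminus\{\underline0\}$, a scale $\underline j\in\mathbb N^d$ with $j_u=0$ whenever $i_u=0$, and a position with $0\le k_u<2^{j_u}$. Its *level* is $|I|=|\underline j|=j_1+\dots+j_d$. Put

$$\psi_I(x)=\prod_{u:\,i_u=1}\psi_{j_u,k_u}(x_u),\qquad R_I=\prod_{u=1}^d[k_u2^{-j_u},(k_u+1)2^{-j_u}).$$

We expand $f\in L_p([0,1)^d)$, $1<p<\infty$, as $f=\alpha+\sum_I\theta_I\psi_I$, and define

$$\|\theta\|_B=\Big(\sum_I2^{|I|(p/2-1)}|\theta_I|^p\Big)^{1/p},\qquad 
\|\theta\|_L=\Big\|\Big(\sum_I2^{|I|}\theta_I^2\,\mathbf 1_{R_I}\Big)^{1/2}\Big\|_{L_p}.\tag{1}$$

We use the classical Littlewood–Paley equivalence

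$$\|f\|_{L_p}\asymp|\alpha|+\|\theta\|_L.\tag{2}$$

See [18] for one variable and [8] for tensor products. Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters, including $d$, and on the function under study. They never depend on a noise level, a threshold, a scale or a set of nodes.

The symbol $\|\cdot\|$ stands for either norm in (1). Both are monotone in the moduli of the coordinates. They agree when $p=2$. They also agree on sequences supported by one *layer*, that is, by the nodes of a given orientation and scale. The indicator of a layer has norm $2^{|\underline j|/2}$. Hence $\mathcal D_J=\{I:|I|<J\}$ satisfies

$$\#\mathcal D_J\lesssim J^{d-1}2^J,\qquad\|\mathbf 1_{\mathcal D_J}\|\lesssim J^{d-1}2^{J/2}.\tag{3}$$

### 2.2. The price of heredity

As in [3], $I'$ is an *ancestor* of $I$ if the two nodes have the same orientation and $R_{I'}\supset R_I$. In particular, a node is its own ancestor. Let $\overline\Lambda$ be the set of ancestors of the nodes of $\Lambda$, and put

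$$\rho(\Lambda)=\frac{\|\mathbf 1_{\overline\Lambda}\|}{\|\mathbf 1_\Lambda\|},\qquad\kappa(J)=\max_{\emptyset\ne\Lambda\subset\mathcal D_J}\rho(\Lambda).$$

**Proposition 2.1.** *For $p\ge2$ and $J\ge2$,*

$$\kappa(J)\asymp\begin{cases}
J^{d/2}&\text{if }p=2,\\
1&\text{if }p>2,\text{ and either }d=1\text{ or the norm is }\|\cdot\|_B,\\
(\log J)^{d/2}&\text{if }p>2,\ d\ge2\text{ and the norm is }\|\cdot\|_L.
\end{cases}$$

## 3. Model and maxiset approach

We observe the Gaussian white noise model in its sequence form

$$\hat\alpha=\alpha+\varepsilon\xi_0,\qquad y_I=\theta_I+\varepsilon\xi_I,\qquad0<\varepsilon<e^{-1},\tag{4}$$

where the noise variables are independent and standard normal. The risk of an estimator $\tilde f$ with coefficients $(\tilde\alpha,\tilde\theta)$ is

$$\mathcal R_\varepsilon(\tilde f,f)=\mathbb E\big[|\tilde\alpha-\alpha|^p+\|\tilde\theta-\theta\|^p\big].$$

The norm $\|\cdot\|_B$ gives the *Besov loss* of [3]. By (2), the norm $\|\cdot\|_L$ gives a risk equivalent to $\mathbb E\|\tilde f-f\|_{L_p}^p$, and we call it the *$L_p$ loss*. A statement that names no loss holds for both.

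Throughout the paper,

$$1<p<\infty,\quad c\ge\tfrac12,\quad m\ge\sqrt{2p+4},\quad\lambda_\varepsilon=m\varepsilon(\log\varepsilon^{-1})^c,\quad\beta=\frac{2\gamma}{1+2\gamma}\ \ (\gamma>0).\tag{5}$$

The maxiset of $\tilde f$ is

$$MS(\tilde f)=\Big\{f\in L_p:\ \sup_{0<\varepsilon<1/e}\lambda_\varepsilon^{-\beta p}\,\mathcal R_\varepsilon(\tilde f,f)<\infty\Big\}.$$

We say that $\tilde f$ has *exact rate* $v_\varepsilon$ on a class if, as $\varepsilon\to0$, its risk is $O(v_\varepsilon)$ at every member of the class and is not $o(v_\varepsilon)$ at some member.

## 4. Thresholding estimators

For a sequence $z$ and $\lambda>0$, put

$$H_\lambda(z)=\{I:\min(|z_I|,2^{-|I|/2})>\lambda\},\qquad T_\lambda(z)=\overline{H_\lambda(z)}.\tag{6}$$

These sets decrease with $\lambda$ and are empty for $\lambda\ge1$. For $\lambda<1$, the condition $2^{-|I|/2}>\lambda$ means $|I|<j(\lambda)$, where $j(\lambda)=\lceil2\log_2\lambda^{-1}\rceil$. When the argument $z$ is omitted, it is the true sequence $\theta$.

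**Definition 4.1** (see [3]). The hyperbolic hard thresholding and hard tree estimators are

$$\hat f^H=\hat\alpha+\sum_{I\in H_{\lambda_\varepsilon}(y)}y_I\psi_I,\qquad\hat f^T=\hat\alpha+\sum_{I\in T_{\lambda_\varepsilon}(y)}y_I\psi_I.$$

## 5. Maxisets of the two estimators

### 5.1. Sequence spaces

**Definition 5.1.** For $f\in L_p$ and $b\ge0$, we write

$$\begin{aligned}
f\in\mathcal H&\iff\sup_{\lambda>0}\lambda^{-\beta}\|\theta\mathbf 1_{H_\lambda^c}\|<\infty,\\
f\in\mathcal T&\iff\sup_{\lambda>0}\lambda^{-\beta}\|\theta\mathbf 1_{T_\lambda^c}\|<\infty,\\
f\in\mathcal T_b^*&\iff\sup_{0<\lambda<1/e}\lambda^{1-\beta}(\log\lambda^{-1})^{-b}\|\mathbf 1_{T_\lambda}\|<\infty.
\end{aligned}$$

Clearly $\mathcal H\subset\mathcal T$. A sequence satisfying the second condition has norm $O(2^{-\beta|\underline j|/2})$ on each layer, so it always defines a function of $L_p$.

**Remark 5.1.** Take the Besov norm and $r=p(1-\beta)$. In the notation of [3],

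$$\mathcal H=A_{\beta/2,p}\cap W^H_{r,p},\qquad\mathcal T=A_{\beta/2,p}\cap W^T_{r,p},\qquad\mathcal T_c^*=W^{T,*}_{r,p,c}.$$

The thresholds $\lambda/2$ and $2\lambda$ used there make no difference, because the corresponding trees lie between $T_{2\lambda}$ and $T_{\lambda/2}$.

For $\underline s\in(0,\infty)^d$, the anisotropic Besov body $B^{\underline s}_{p,\infty}$ consists of the functions whose coefficients have norm $O(2^{-\max_uj_us_u})$ on each layer of scale $\underline j$.

**Proposition 5.1.** *For $0<\lambda<1$,*

$$f\in\mathcal H\ \Longrightarrow\ \|\mathbf 1_{H_\lambda}\|\lesssim\lambda^{\beta-1},\tag{7}$$

$$f\in\mathcal T\ \Longrightarrow\ \|\mathbf 1_{T_\lambda}\|\lesssim\kappa(j(\lambda))\,\lambda^{\beta-1}.\tag{8}$$

*If $p\ge2$ and $\sum_us_u^{-1}=\gamma^{-1}$, then*

$$B^{\underline s}_{p,\infty}\subset\mathcal H\cap\mathcal T_0^*.\tag{9}$$

### 5.2. Maxiset results

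**Theorem 5.1** (The two maxisets). *Under (5), for every $d\ge1$ and for both losses,*

$$MS(\hat f^H)=\mathcal H,\qquad MS(\hat f^T)=\mathcal T\cap\mathcal T_c^*.$$

For the Besov loss and $p\ge2$, these are Theorems 5.1 and 5.2 of [3], which assume $m\ge4\sqrt p$ and $m\ge4\sqrt{1+p}$ respectively. The next two theorems are our main results.

**Theorem 5.2** (Exact range of the curse). *Under (5), for every $d\ge1$ and for both losses, the following are equivalent:*

- (a) *$p>2$, or $p=2$ and $d\le2c$;*
- (b) *$MS(\hat f^T)=\mathcal T$;*
- (c) *$MS(\hat f^H)\subset MS(\hat f^T)$;*
- (d) *some estimator has a maxiset containing $\mathcal T$.*

**Theorem 5.3** (The reverse embedding). *Under (5), $MS(\hat f^T)\subset MS(\hat f^H)$ if and only if $p>2$ and either $d=1$ or the loss is the Besov loss.*

## 6. Gains and losses from information pooling

Theorems 5.2 and 5.3 give the following comparison of the two maxisets.

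| Parameters | Besov loss | $L_p$ loss |
|---|---|---|
| $p>2$, $d=1$ | equal | equal |
| $p>2$, $d\ge2$ | equal | tree strictly larger |
| $p=2$, $d\le2c$ | tree strictly larger | tree strictly larger |
| $p=2$, $d>2c$ | not comparable | not comparable |
| $1<p<2$ | not comparable | not comparable |

For the usual choice $c=1/2$, the embedding in [3, Proposition 6.1] requires $p\ge2d$. It now holds for every $p>2$, whereas for $p=2$ it already fails in dimension two. The strictness in the third row was raised as a question for $d=1$ in [2, Section 6.1]. The table answers it for the finest level $j(\lambda_\varepsilon)$ used here.

### 6.1. What heredity gains

**Proposition 6.1.** *Suppose that $p=2$, or that $p>2$, $d\ge2$ and the loss is $L_p$. The exact rate of $\hat f^H$ on $MS(\hat f^T)$ is $(\omega_\varepsilon\lambda_\varepsilon)^{\beta p}$, where*

$$\omega_\varepsilon=\begin{cases}(\log\varepsilon^{-1})^{\min(c,d/2)}&\text{if }p=2,\\(\log\log\varepsilon^{-1})^{d/2}&\text{if }p>2.\end{cases}$$

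For $p>2$, the exponent of the gain therefore increases with the dimension. The rate that the tree rule attains on $\mathcal T$ is also the best possible.

**Proposition 6.2.** *Let $p\ge2$. Put $c_*=1/2$ if $p>2$ and $c_*=d/2$ if $p=2$, and let $v_\varepsilon=(\varepsilon(\log\varepsilon^{-1})^{c_*})^{\beta p}$. With $c=c_*$, the risk of $\hat f^T$ is $O(v_\varepsilon)$ at every $f\in\mathcal T$. No estimator has risk $o(v_\varepsilon)$ at every $f\in\mathcal T$.*

### 6.2. What heredity costs

**Proposition 6.3.** *If $p=2$ and $d>2c$, the exact rate of $\hat f^T$ on $MS(\hat f^H)$ is $\lambda_\varepsilon^{2\beta}(\log\varepsilon^{-1})^{d-2c}$. If $p<2$, there are $\delta>0$ and $f\in MS(\hat f^H)$ such that $\mathcal R_\varepsilon(\hat f^T,f)$ is not $O(\varepsilon^{\beta p-\delta})$.*

By (9), the loss at $p=2$ never occurs on the bodies $B^{\underline s}_{2,\infty}$ with $\sum_us_u^{-1}=\gamma^{-1}$, whatever the dimension.

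## 7. Conclusion

For the thresholds and rates in (5), the dimension affects the embedding $MS(\hat f^H)\subset MS(\hat f^T)$ only at $p=2$. Above this value the embedding always holds, and below it the embedding always fails. The Besov loss and the $L_p$ loss agree on this point, but they disagree on whether heredity is useful when $p>2$. Its benefit then comes from overlaps between rectangles of different shapes, which the Besov loss ignores. We have not treated $p=1$, $p=\infty$ or a growing dimension, and we do not claim that the bound on $m$ is optimal.

## Appendix A

### A.1. Proof of Proposition 2.1

*Upper bounds.* Let $\Lambda\subset\mathcal D_J$. If $p=2$, then $\|\mathbf 1_\Lambda\|^2=\#\Lambda$ and each node has $\prod_u(j_u+1)\le J^d$ ancestors. This is the count used in [3].

Let $p>2$, put $q=p/2$, and let $q'$ be the conjugate exponent. Define

$$w(\Lambda)=\sum_{I\in\Lambda}2^{|I|(q-1)},\qquad g_\Lambda=\sum_{I\in\Lambda}2^{|I|}\mathbf 1_{R_I},$$

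so that $\|\mathbf 1_\Lambda\|_B^p=w(\Lambda)$ and $\|\mathbf 1_\Lambda\|_L^2=\|g_\Lambda\|_{L_q}$.

For $\underline\ell\in\mathbb N^d$ and a node $I$ of scale $\underline j\ge\underline\ell$ (coordinatewise), let $I^{\underline\ell}$ be its ancestor of scale $\underline j-\underline\ell$. Let $\Lambda^{\underline\ell}$ be the set of these ancestors for $I\in\Lambda$. Then $\overline\Lambda=\bigcup_{\underline\ell}\Lambda^{\underline\ell}$ and

$$w(\Lambda^{\underline\ell})\le2^{-|\underline\ell|(q-1)}w(\Lambda).\tag{10}$$

Summing gives $w(\overline\Lambda)\le(1-2^{1-q})^{-d}w(\Lambda)$. Since $\kappa\ge1$, this settles the Besov norm.

For the other norm we bound $g_{\Lambda^{\underline\ell}}$ in two ways. The first is a standard device of greedy approximation (cf. [12,16]). A point belongs to $R_I$ for $O(J^{d-1})$ nodes of each level below $J$. Summing a geometric series over the levels gives $g_\Lambda\lesssim J^{d-1}\max_{I\in\Lambda}2^{|I|}\mathbf 1_{R_I}$. Also $g_\Lambda^q\ge\sum_{I\in\Lambda}2^{q|I|}\mathbf 1_{R_I}$. Hence

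$$w(\Lambda)^{1/q}\le\|g_\Lambda\|_{L_q}\lesssim J^{d-1}w(\Lambda)^{1/q}.$$

Applying this to $\Lambda^{\underline\ell}$ and to $\Lambda$, and using (10), we get

$$\|g_{\Lambda^{\underline\ell}}\|_{L_q}\lesssim J^{d-1}2^{-|\underline\ell|/q'}\|g_\Lambda\|_{L_q}.\tag{11}$$

The second bound is the usual dual form of Doob's inequality. For $\varphi\ge0$, let $M\varphi(x)$ be the supremum of the averages of $\varphi$ over dyadic rectangles containing $x$. Doob's inequality in each variable gives $\|M\varphi\|_{L_{q'}}\le q^d\|\varphi\|_{L_{q'}}$. The average of $\varphi$ over $R_{I^{\underline\ell}}$ is at most $M\varphi(x)$ for every $x\in R_I$. Summing over $I$ yields $\int g_{\Lambda^{\underline\ell}}\,\varphi\le\int g_\Lambda\, M\varphi$, and therefore

$$\|g_{\Lambda^{\underline\ell}}\|_{L_q}\le q^d\|g_\Lambda\|_{L_q}.\tag{12}$$

With $\tau=q'(d-1)\log_2J$, inequalities (11) and (12) give

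$$\rho(\Lambda)^2\lesssim\sum_{\underline\ell\in\mathbb N^d}\min\{1,2^{(\tau-|\underline\ell|)/q'}\}\lesssim(1+\tau)^d.$$

This is bounded if $d=1$, and is $O((\log J)^d)$ otherwise.

*A family of sets for $p\le2$.* For $a,h\in\mathbb N$, let $G_{a,h}$ consist of the nodes of orientation $(1,\dots,1)$ and scale $(a+h,\dots,a+h)$ whose positions $k_u$ are all multiples of $2^h$. Their level is $n=d(a+h)$.

At each scale $\underline j\le(a+h,\dots,a+h)$, the set $\overline{G_{a,h}}$ has $\prod_u2^{\min(j_u,a)}$ nodes. Thus $\#\overline{G_{a,h}}\asymp(h+1)^d2^{da}$. The indicator of its part of scale $\underline j$ has norm $\prod_u2^{j_u/2-(j_u-a)_+/p}$. If $p<2$, the largest of these norms is $2^{da/2}$ and their sum is $O(2^{da/2})$. Consequently

$$\|\mathbf 1_{G_{a,h}}\|=2^{n/2-dh/p},\qquad
\rho(G_{a,h})\asymp\begin{cases}(h+1)^{d/2}&\text{if }p=2,\\2^{dh(1/p-1/2)}&\text{if }p<2.\end{cases}\tag{13}$$

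Taking $a=0$ and the largest $h$ with $dh<J$ gives the lower bound for $p=2$.

*A family of sets for $p>2$ and $d\ge2$.* Let $h\ge1$ and $N=2^{dh}$. The scales

$$\underline j^{(t)}=(h+1)\big(t,\dots,t,(d-1)(N+1-t)\big),\qquad1\le t\le N,$$

have the common level $n=(h+1)(d-1)(N+1)$. Any two of them differ by at least $h+1$ in every coordinate. Let $F_h$ consist of the nodes of orientation $(1,\dots,1)$ that have one of these scales and whose positions $k_u$ are all multiples of $2^h$. Then $\#F_h=2^n$.

A point $x$ lies in a rectangle of $F_h$ of scale $\underline j^{(t)}$ exactly when, for each $u$, the binary digits of $x_u$ of ranks $j_u^{(t)}-h+1,\dots,j_u^{(t)}$ vanish. Different values of $t$ involve disjoint sets of digits. Under Lebesgue measure, these $N$ events are thus independent, each with probability $1/N$. So $S=2^{-n}g_{F_h}$ is binomial, with $\int S=1$ and $\int e^S\le e^{e-1}$. It follows that $2^n\le\|g_{F_h}\|_{L_q}\lesssim2^n$.

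The ancestors $I^{\underline\ell}$, for $I\in F_h$ and $\underline\ell\in\{0,\dots,h\}^d$, are all distinct. Indeed, the scale of $I^{\underline\ell}$ determines $t$ and $\underline\ell$, and its position $(2^{-\ell_u}k_u)_u$ then determines $\underline k$. Hence

$$\|g_{\overline{F_h}}\|_{L_q}\ge\int g_{\overline{F_h}}=\#\overline{F_h}\ge(h+1)^d2^n.$$

Since $h\asymp\log n$, this and the upper bound already proved give

$$\|\mathbf 1_{F_h}\|_L\ge2^{n/2},\qquad\rho(F_h)\asymp(\log n)^{d/2}\quad\text{for the norm }\|\cdot\|_L.\tag{14}$$

For large $J$, the largest $h$ with $n<J$ satisfies $h\asymp\log J$. This proves the last lower bound. ∎

### A.2. A two-sided bound on the risk

**Lemma A.1.** *There is $\eta\in(0,1)$ with the following property. Let $K$ stand for $H$ or $T$, and let $\|\theta\|<\infty$. For small $\varepsilon$ and $\lambda=\lambda_\varepsilon$,*

$$\|\theta\mathbf 1_{K_{\eta\lambda}^c}\|+\varepsilon\|\mathbf 1_{K_{2\lambda}}\|
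\ \lesssim\ \mathcal R_\varepsilon(\hat f^K,f)^{1/p}\ \lesssim\ 
\|\theta\mathbf 1_{K_{2\lambda}^c}\|+\varepsilon\|\mathbf 1_{K_{\eta\lambda}}\|+\varepsilon^\beta.$$

**Proof.** Since $m^2/2-2\ge p>\beta p$, we can choose $\eta\in(0,1)$ and $b$ with $(1-\eta)^2m^2/2-2>b>\beta p$. Put $J=j(\lambda)$ and

$$\Omega=\{\varepsilon|\xi_I|\le(1-\eta)\lambda\text{ for all }I\in\mathcal D_J\}.$$

We have $2^J\le2\varepsilon^{-2}$ and $c\ge1/2$. The Gaussian tail bound and (3) therefore give

$$\mathbb P(\Omega^c)\lesssim J^{d-1}\varepsilon^{(1-\eta)^2m^2/2-2}\lesssim\varepsilon^b.$$

On $\Omega$, definition (6) shows that $H_{2\lambda}\subset H_\lambda(y)\subset H_{\eta\lambda}$. Taking ancestors gives the same inclusions for $T$. The error sequence $e=y\mathbf 1_{K_\lambda(y)}-\theta$ thus satisfies, coordinatewise on $\Omega$,

$$|\theta|\mathbf 1_{K_{\eta\lambda}^c}+\varepsilon|\xi|\mathbf 1_{K_{2\lambda}}\le|e|\le|\theta|\mathbf 1_{K_{2\lambda}^c}+\varepsilon|\xi|\mathbf 1_{K_{\eta\lambda}}.\tag{15}$$

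For small $\varepsilon$ we have $\mathbb P(\Omega)\ge1/2$ and $\mathbb E[|\xi_I|\mathbf 1_\Omega]\ge\sqrt{2/\pi}-\mathbb P(\Omega^c)^{1/2}\ge1/2$. Multiply the left side of (15) by $\mathbf 1_\Omega$ and apply Jensen's inequality to the norm. This gives

$$\mathbb E\|e\|\ge\tfrac12\big\||\theta|\mathbf 1_{K_{\eta\lambda}^c}+\varepsilon\mathbf 1_{K_{2\lambda}}\big\|,$$

and the lower bound follows.

For a finite deterministic set $\Lambda$ and $t\ge\max(p,2)$, Minkowski's inequality gives

$$(\mathbb E\|\xi\mathbf 1_\Lambda\|^t)^{1/t}\le(\mathbb E|\xi_0|^t)^{1/t}\|\mathbf 1_\Lambda\|.$$

For $\|\cdot\|_L$, one first moves the $L_t(\mathbb P)$ norm inside the integral and then uses the triangle inequality in $L_{t/2}(\mathbb P)$. Together with (15), this bounds $\mathbb E[\|e\|^p\mathbf 1_\Omega]$ as required.

Finally, $|e|\le|\theta|+\varepsilon|\xi|\mathbf 1_{\mathcal D_J}$ always holds, so $(\mathbb E\|e\|^t)^{1/t}\lesssim J^{d-1}$ by (3). For $t$ large enough, Hölder's inequality yields

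$$\mathbb E[\|e\|^p\mathbf 1_{\Omega^c}]\lesssim J^{(d-1)p}\varepsilon^{b(1-p/t)}\lesssim\varepsilon^{\beta p}.$$

The scaling coefficient contributes $O(\varepsilon^p)$. ∎

### A.3. Proof of Proposition 5.1

For (7) and (8) we slice the coefficients dyadically, as in [2,3]. Let $K=H$ if $f\in\mathcal H$, or $K=T$ if $f\in\mathcal T$. For every $\mu>0$,

$$\|\mathbf 1_{H_\mu\setminus K_{2\mu}}\|\le\mu^{-1}\|\theta\mathbf 1_{K_{2\mu}^c}\|\lesssim\mu^{\beta-1}.$$

With $K=H$, summing over $\mu=2^v\lambda$, $v\in\mathbb N$, proves (7). Since $T_{2\mu}$ contains the ancestors of its nodes, $T_\mu\setminus T_{2\mu}\subset\overline{H_\mu\setminus T_{2\mu}}$. For $\mu\ge\lambda$, the indicator of this set therefore has norm $O(\kappa(j(\lambda))\mu^{\beta-1})$. The same summation proves (8).

For (9), put $t(\underline j)=\max_uj_us_u$ and

$$D(\underline j)=t(\underline j)/\gamma-|\underline j|=\sum_u\big(t(\underline j)/s_u-j_u\big),$$

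which is a sum of nonnegative terms. We first show that

$$\sum_{\underline j}\min\big\{\lambda2^{|\underline j|/2},\,(1+D(\underline j))^d\,2^{-t(\underline j)}\big\}\lesssim\lambda^\beta.\tag{16}$$

If $\lfloor t(\underline j)\rfloor=a$ and $\lfloor D(\underline j)\rfloor=b$, each $j_u$ is within $O(1+b)$ of $a/s_u$. There are thus $O((1+b)^d)$ such scales. Put $a_0=\beta\log_2\lambda^{-1}$, so that $2^{-a_0}=\lambda2^{a_0/(2\gamma)}=\lambda^\beta$. The left side of (16) is at most a constant times

$$\lambda^\beta\sum_{b\ge0}(1+b)^{2d}\sum_{a\ge0}\min\big\{2^{(a-a_0)/(2\gamma)-b/2},\,2^{a_0-a}\big\}.$$

The two geometric sequences cross at $a-a_0=\beta b/2$. The inner sum is therefore $O(2^{-\beta b/2})$, which proves (16).

Now let $f\in B^{\underline s}_{p,\infty}$. Summing over layers, (16) gives $\|\theta\mathbf 1_{\{|\theta|\le\lambda\}}\|\lesssim\lambda^\beta$. Since $t(\underline j)\ge\gamma|\underline j|$ and $\gamma>\beta/2$, the coefficients of level at least $j(\lambda)$ also have norm $O(\lambda^\beta)$. Hence $f\in\mathcal H$.

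The indicator of the part of $H_\lambda$ in a layer of scale $\underline j'$ has norm $O(\lambda^{-1}2^{-t(\underline j')})$. As $p\ge2$, passing to its ancestors of a given scale $\underline j\le\underline j'$ does not increase this norm. For $v\in\mathbb N$, there are $O((1+D(\underline j)+v)^d)$ scales $\underline j'\ge\underline j$ with $t(\underline j')<t(\underline j)+v+1$. So the indicator of the part of $T_\lambda$ in a layer of scale $\underline j$ has norm at most a constant times

$$\lambda^{-1}\sum_{\underline j'\ge\underline j}2^{-t(\underline j')}\lesssim\lambda^{-1}(1+D(\underline j))^d\,2^{-t(\underline j)}.$$

This norm is also at most $2^{|\underline j|/2}$. By (16), $\lambda\|\mathbf 1_{T_\lambda}\|\lesssim\lambda^\beta$, that is, $f\in\mathcal T_0^*$. ∎

### A.4. Proof of Theorem 5.1

If $\|\theta\|=\infty$, both risks are infinite and $f\notin\mathcal T$. If $\|\theta\|<\infty$, only small values of $\varepsilon$ and $\lambda$ matter in the suprema. By continuity, $\lambda_\varepsilon$ takes every small positive value, and

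$$\varepsilon\asymp\lambda_\varepsilon(\log\lambda_\varepsilon^{-1})^{-c}.$$

Lemma A.1 therefore shows that $f\in MS(\hat f^K)$ if and only if, as $\lambda\to0$,

$$\|\theta\mathbf 1_{K_\lambda^c}\|\lesssim\lambda^\beta\quad\text{and}\quad\|\mathbf 1_{K_\lambda}\|\lesssim\lambda^{\beta-1}(\log\lambda^{-1})^c.$$

For $K=T$ this is the assertion. For $K=H$, the second condition follows from the first by (7). ∎

### A.5. Test functions

**Lemma A.2.** *For $n$ in an infinite set $\mathcal N\subset\mathbb N$, let $\Lambda_n$ be a set of nodes of level $n$ with*

$$\|\mathbf 1_{\Lambda_n}\|\ge2^{(1-\beta)n/2}.\tag{17}$$

*Assume that $\rho_n=\rho(\Lambda_n)\to\infty$. Each of the following bounds holds for infinitely many $n\in\mathcal N$, at noise levels $\varepsilon=\varepsilon_n$ with $\log\varepsilon_n^{-1}\asymp n$.*

- (i) *For some $f\in\mathcal H$, we have $\mathcal R_\varepsilon(\hat f^T,f)^{1/p}\gtrsim\rho_nn^{-c}\lambda_\varepsilon^\beta$.*
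- (ii) *If $\rho_n\lesssim n^c$, then for some $f\in\mathcal T\cap\mathcal T_c^*$, we have $\mathcal R_\varepsilon(\hat f^H,f)^{1/p}\gtrsim(\rho_n\lambda_\varepsilon)^\beta$.*
- (iii) *For every estimator $\tilde f$, there is $f\in\mathcal T$ with $\mathcal R_\varepsilon(\tilde f,f)^{1/p}\gtrsim(\rho_n\varepsilon)^\beta$.*

**Proof.** Put $\mu_n=\|\mathbf 1_{\Lambda_n}\|^{-1/(1-\beta)}$ and $\nu_n=\mu_n/\rho_n$. By (17) and (3),

$$\mu_n\le2^{-n/2},\qquad\mu_n\|\mathbf 1_{\Lambda_n}\|=\nu_n\|\mathbf 1_{\overline{\Lambda_n}}\|=\mu_n^\beta,\qquad\log\mu_n^{-1}\asymp\log\nu_n^{-1}\asymp n.$$

After thinning $\mathcal N$, we may assume that, for indices in $\mathcal N$,

$$\rho_n\ge4,\qquad\mu_{n'}\le\nu_n\ \text{ for }n'>n,\qquad\sum_{l<n}\|\mathbf 1_{\overline{\Lambda_l}}\|\le\|\mathbf 1_{\Lambda_n}\|.$$

In particular, $(\mu_n)$ decreases at least geometrically along $\mathcal N$. Define, coordinatewise,

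$$\theta^-=\sup_n\mu_n\mathbf 1_{\Lambda_n},\qquad\theta^+=\max\Big(\theta^-,\ \sup_n\nu_n\mathbf 1_{\overline{\Lambda_n}}\Big).$$

Suppose that $\theta^-\le|\theta|\le\theta^+$. If $\mu_n>\lambda$, then $\Lambda_n\subset H_\lambda$, because $\mu_n\le2^{-n/2}$. Conversely, $|\theta_I|\le\lambda$ outside $\bigcup_{\mu_n>\lambda}\overline{\Lambda_n}$. Hence

$$T_\lambda=\bigcup_{\mu_n>\lambda}\overline{\Lambda_n},\qquad\|\theta\mathbf 1_{T_\lambda^c}\|\le2\sum_{\mu_n\le\lambda}\mu_n^\beta\lesssim\lambda^\beta.\tag{18}$$

Every such $\theta$ thus defines a function of $\mathcal T$.

(i) Take $\theta=\theta^-$. Then $\|\theta\mathbf 1_{H_\lambda^c}\|\le\sum_{\mu_n\le\lambda}\mu_n^\beta$, so $f\in\mathcal H$. Choose $\varepsilon$ with $\lambda_\varepsilon=\mu_n/4$. By (18), $\|\mathbf 1_{T_{2\lambda_\varepsilon}}\|\ge\rho_n\mu_n^{\beta-1}$. Since $\varepsilon\asymp\lambda_\varepsilon n^{-c}$, Lemma A.1 gives the bound.

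(ii) Take $\theta=\theta^+$. The inequality $\mu_n>\lambda$ forces $n\lesssim\log\lambda^{-1}$. By (18),

$$\|\mathbf 1_{T_\lambda}\|\le\sum_{\mu_n>\lambda}\rho_n\mu_n^{\beta-1}\lesssim(\log\lambda^{-1})^c\lambda^{\beta-1},$$

so $f\in\mathcal T_c^*$. Put $B_n=\overline{\Lambda_n}\setminus\big(\Lambda_n\cup\bigcup_{l<n}\overline{\Lambda_l}\big)$. Then $\theta^+=\nu_n$ on $B_n$, and

$$\nu_n\|\mathbf 1_{B_n}\|\ge\nu_n(\rho_n-2)\|\mathbf 1_{\Lambda_n}\|\ge\tfrac12(\rho_n\nu_n)^\beta.\tag{19}$$

Choose $\varepsilon$ with $\eta\lambda_\varepsilon=\nu_n$. Then $B_n\subset H_{\eta\lambda_\varepsilon}^c$, and Lemma A.1 gives the bound.

(iii) Put $\theta_I=\sigma_I\theta_I^+$, with independent uniform signs $\sigma_I$, and take $\varepsilon=\nu_n$. For $I\in B_n$ we have $y_I=\nu_n(\sigma_I+\xi_I)$, and the other observations are independent of $(\sigma_I,y_I)$. Every guess of $\sigma_I$ is therefore wrong with probability at least $\pi_0=\mathbb P(\xi_0>1)$.

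Let $E_n=\{I\in B_n:\sigma_I\tilde\theta_I\le0\}$ and $Z_n=\|\mathbf 1_{E_n}\|/\|\mathbf 1_{B_n}\|\in[0,1]$. Each node of $B_n$ belongs to $E_n$ with probability at least $\pi_0$. By Jensen's inequality, $\mathbb EZ_n\ge\pi_0$.

We pass to a single function by Fatou's lemma, as is usual for individual lower bounds [9, Chapter 3]:

$$\mathbb E\Big[\limsup_n\mathbb E(Z_n\mid\theta)\Big]\ge\pi_0.$$

Fix $\theta$ for which this upper limit is positive. Since $\|\tilde\theta-\theta\|\ge\nu_n\|\mathbf 1_{B_n}\|Z_n$, the bound follows from (19). ∎

By (13) and (14), condition (17) holds for $G_{a,h}$ when $h\le\beta a/2$, and for $F_h$ with the norm $\|\cdot\|_L$.

### A.6. Proof of Theorem 5.2 and Proposition 6.3

Assume (a). Proposition 2.1 gives $\kappa(J)\lesssim J^c$, so $\mathcal T\subset\mathcal T_c^*$ by (8). Theorem 5.1 then yields (b). Assertion (b) implies (d), and it implies (c) because $\mathcal H\subset\mathcal T$.

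Assume that (a) fails. Apply Lemma A.2 to the sets $G_{a,h}$ with $h=\lfloor\beta a/2\rfloor$ and $a\to\infty$. By (13), $\rho_n\asymp n^{d/2}$ if $p=2$, and $\rho_n$ grows exponentially in $n$ if $p<2$. In both cases $\rho_nn^{-c}\to\infty$. Part (i) of the lemma shows that (c) fails. Since $\rho_n\varepsilon\asymp\rho_nn^{-c}\lambda_\varepsilon$, part (iii) shows that (d) fails. So (b) fails too, and Theorem 5.2 is proved.

Because $n\asymp\log\varepsilon^{-1}$, the same application of (i) gives both lower bounds in Proposition 6.3. For the upper bound, let $p=2$, $d>2c$ and $f\in\mathcal H$. Lemma A.1, (8) and Proposition 2.1 give

$$\mathcal R_\varepsilon(\hat f^T,f)^{1/2}\lesssim\lambda_\varepsilon^\beta+\varepsilon(\log\varepsilon^{-1})^{d/2}\lambda_\varepsilon^{\beta-1}\lesssim\lambda_\varepsilon^\beta(\log\varepsilon^{-1})^{d/2-c}.\qquad∎$$

### A.7. Proof of Theorem 5.3 and Proposition 6.1

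Suppose that $p>2$ and that either $d=1$ or the loss is the Besov loss. Then $\kappa$ is bounded. Let $f\in\mathcal T$. On $T_\lambda\setminus H_\lambda$ we have $|\theta_I|\le\lambda$, so (8) gives

$$\|\theta\mathbf 1_{H_\lambda^c}\|\le\|\theta\mathbf 1_{T_\lambda^c}\|+\lambda\|\mathbf 1_{T_\lambda}\|\lesssim\lambda^\beta.$$

Thus $\mathcal T=\mathcal H$, and the reverse embedding holds.

In the remaining cases, apply Lemma A.2(ii) to the following sets.

- If $p>2$, $d\ge2$ and the loss is $L_p$, take $F_h$. Then $\rho_n\asymp(\log n)^{d/2}$.
- If $p=2$, take $G_{a,h}$ with $h=\lfloor(\beta a/2)^{\min(1,2c/d)}\rfloor$. Then $\rho_n\asymp n^{\min(c,d/2)}$.
- If $p<2$, take $G_{a,h}$ with $h=\lfloor\log\log a\rfloor$. Then $\rho_n$ has the order of a positive power of $\log n$.

Each time, (17) holds for large $n$, $\rho_n\to\infty$ and $\rho_n\lesssim n^c$. We obtain a function in $MS(\hat f^T)\setminus MS(\hat f^H)$, which proves Theorem 5.3. In the first two cases $\rho_n\asymp\omega_{\varepsilon_n}$, which proves the lower bound in Proposition 6.1.

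For its upper bound, let $f\in\mathcal T\cap\mathcal T_c^*$. Put $\lambda=\lambda_\varepsilon$ and $\mu=2\omega_\varepsilon\lambda$, so that $2\lambda\le\mu<1/e$ for small $\varepsilon$. By (8), Proposition 2.1 and the definition of $\mathcal T_c^*$, we have $\|\mathbf 1_{T_\mu}\|\lesssim\omega_\varepsilon\mu^{\beta-1}$.

The nodes of $T_\mu$ satisfy $2^{-|I|/2}>2\lambda$. Hence both $|\theta|\mathbf 1_{H_{2\lambda}^c}$ and $\eta\lambda\mathbf 1_{H_{\eta\lambda}}$ are bounded coordinatewise by

$$|\theta|\mathbf 1_{T_\mu^c}+2\lambda\mathbf 1_{T_\mu},$$

whose norm is $O(\mu^\beta)$. Since $\varepsilon\le\lambda$, Lemma A.1 gives $\mathcal R_\varepsilon(\hat f^H,f)\lesssim\mu^{\beta p}$. ∎

### A.8. Proof of Proposition 6.2

The upper bound is Theorem 5.2(b). For $p=2$, the lower bound is Lemma A.2(iii) applied to $G_{a,\lfloor\beta a/2\rfloor}$, for which $\rho_n\asymp n^{d/2}$.

For $p>2$ we use a classical sparse prior (see [15] for related bounds on univariate weak Besov balls). For each large $n$, divide one layer of level $n$ into blocks of $N=2^{\lfloor\beta n/2\rfloor}$ nodes. Form $\Lambda_n$ by choosing one node uniformly in each block, independently over blocks and levels. The norm $\|\mathbf 1_{\Lambda_n}\|=2^{n/2}N^{-1/p}$ is deterministic and satisfies (17).

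Define $\mu_n$ as in Lemma A.2, and keep a sequence of levels along which $\mu_n$ at least halves at each step. The sequence $\theta=\sum_n\mu_n\mathbf 1_{\Lambda_n}$ satisfies $\|\theta\mathbf 1_{H_\lambda^c}\|\le\sum_{\mu_n\le\lambda}\mu_n^\beta$. It therefore always defines a function of $\mathcal H\subset\mathcal T$.

Take $\varepsilon_n=2\mu_n/\sqrt{\log N}$, so that $\mu_n\asymp\varepsilon_n(\log\varepsilon_n^{-1})^{1/2}$. Two choices of the node within a block give laws with Kullback–Leibler divergence $\mu_n^2/\varepsilon_n^2=(\log N)/4$. The observations outside the block are independent of that block. By Fano's inequality [17], any guess of the chosen node is wrong with probability at least

$$1-\frac{(\log N)/4+\log2}{\log N}\ge\frac12\qquad(N\ge16).$$

In each block, guess the first node at which $\tilde\theta$ is largest, and let $Z_n$ be the proportion of wrong guesses. Then $\mathbb EZ_n\ge1/2$. A wrong guess forces an error of at least $\mu_n/2$ at some node of the block. Hence

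$$\|\tilde\theta-\theta\|^p\ge(\mu_n/2)^p\,Z_n\|\mathbf 1_{\Lambda_n}\|^p=2^{-p}\mu_n^{\beta p}Z_n.$$

As in Lemma A.2(iii), Fatou's lemma provides one $\theta$ with $\limsup_n\mathbb E(Z_n\mid\theta)>0$. The risk at this function is not $o(v_\varepsilon)$. ∎
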